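# Energy-Limited Random Access with Arbitrary Active Sets: The Cost of Private Coins

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study random access over a noisy Boolean OR channel when the receiver must identify every set of $d$ active devices out of $n$, and the devices may randomize their codewords but share no randomness. Let $d=n^{\theta+o(1)}$ with $0<\theta<1$, and let each device transmit in at most a fraction $\rho$ of the slots. For a fixed flip probability $q\in(0,1/2)$ and $(\log^3 n)/n\le\rho=o(1/d)$, we determine the minimum codeword length, including its leading constant. It equals the length needed for a uniformly random active set in a population of $n\sqrt d$ devices. Shared randomness would remove the factor $\sqrt d$. We also show that with $b$ private random bits per device and any $1/n\le\rho\le1$, the minimum length is $\min\{n,(d+1/\rho)(1+d/4^b)\}$ up to polylogarithmic factors, with or without noise.**

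## I. INTRODUCTION

A central node that serves many battery-powered devices has to learn which few of them are active, using as little coordination as possible. Inan, Kairouz and Özgür [1] model this task by on-off signaling and energy detection. Each active device sends a binary codeword of length $t$ with at most $\rho t$ ones. The node observes the OR of these codewords, with each bit flipped with probability $q$. This is noisy non-adaptive group testing under a weight constraint, and the weight of a codeword is the energy spent on it.

The problem in [1] is motivated by an arbitrary set of active devices, but its guarantees are averaged over a uniformly random set. Devices that wake up in response to a common event are not a random sample, and a codebook that is good on average may fail every time a particular group wakes up.

There are two standard remedies. A disjunct code handles every set, but unless $t\ge n$ its maximum weight must exceed $d$ [2], [3], whereas $O(\log n)$ suffices for a random set. A fresh random codebook makes every set behave like a random one, but the devices and the node must then share a seed that is independent of the activity.

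A device, unlike a laboratory sample, has a third option: it can toss its own coins. We therefore ask the following question. *How much energy is needed to serve an arbitrary active set with private coins only, and how many coins are needed?*

We answer it for $d=n^{\theta+o(1)}$. With constant noise and $(\log^3n)/n\le\rho=o(1/d)$, private coins cost strictly more than shared ones, and the cost is that of multiplying the population by $\sqrt d$. About $\frac12\log_2d$ private bits per device are necessary and sufficient for this performance.

The square root has a simple origin. Ignore logarithmic factors and suppose that each device picks one of $L$ codewords. A victim then has about $L$ slots that it might use. Any other device occupies a given slot with probability about $1/L$, so about $L^2$ well-chosen devices can hide the victim. Safety requires $L\gtrsim\sqrt d$, and the receiver must then search among $n\sqrt d$ codewords. The main work is to show that no other encoder does better. An encoder might mix fixed slots with slots of varying randomness, and the receiver is not required to learn the coins.

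Section II gives the model and Section III the results. Section IV describes the code and its decoder, and Section V lists open questions. All proofs are in the appendices.

### A. Related work

For a random active set, [1] finds the optimal order of $t$ without noise. With constant noise, its bounds differ by a factor of order $\log(1/\rho d)$. Sharp noisy thresholds for Bernoulli and constant-column designs with $\rho=\Theta(1/d)$ were obtained in [4], [5]. Zero-error codes with bounded weight are studied in [3].

The closest work uses private coins to bypass the roughly quadratic lower bound for disjunct codes [2]. In bit-mixing coding [6], each sender draws a masking string from a common list, which takes more than $2\log_2d$ random bits if all $d$ senders are to succeed. Davies [7] attains length $O(d\log n)$ over the noisy OR channel with $\Theta(\log n)$ random bits per node. These works do not determine the leading constant or bound the required randomness from below. Assigning a bin of codewords to each item also appears in secure group testing [8], where the purpose is secrecy.

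For a multiple access channel with a fixed number of users, maximal error can shrink the capacity region [9], but randomized encoders restore it (see [10]). Our result shows that they do not fully do so in the present many-user setting. Square roots also govern private-coin simultaneous messages in communication complexity [11], although we do not use those results.

Our likelihood ratio bound is inspired by the planted-model argument of Mossel, Niles-Weed, Sun and Zadik [12]. Our decoder follows the two-stage pattern of the noisy definite defectives algorithm [13].

## II. SYSTEM MODEL

We identify a codeword with its set of occupied slots. A *private-coin code* of length $t$ and energy $w$ consists of a decoder and distributions $\mu_1,\dots,\mu_n$ on subsets of $[t]$ of size at most $w$. The power constraint is $w\le\rho t$.

The active set $S$ may depend on the code, but not on the coins or the noise. Each $i\in S$ independently draws $C_i\sim\mu_i$. The node observes
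$$Y_a=\mathbf 1\Big\{a\in\bigcup_{i\in S}C_i\Big\}\oplus v_a,\qquad a\in[t],$$
where the $v_a$ are i.i.d. Bernoulli($q$). It outputs an estimate $\hat S$ and may randomize in doing so.

The code has *worst-case error* at most $\epsilon$ if $\Pr[\hat S\ne S]\le\epsilon$ for every $S$ with $|S|=d$. Our lower bounds assume only this. Our worst-case constructions also handle every $S$ with $|S|\le d$. A code *uses $b$ bits* if each $\mu_i$ is uniform on a list of $2^b$ codewords, with repetitions allowed.

Throughout, $n\to\infty$ and $d=n^{\theta+o(1)}$, where $\theta\in(0,1)$ and $\epsilon\in(0,1)$ are fixed. The flip probability $q\in(0,1/2)$ is also fixed, and Theorem 4 allows $q=0$ as well. Logarithms are natural unless marked otherwise, and $D(\cdot\|\cdot)$ is binary relative entropy. Define
$$W_q(\alpha,\beta)=\min_{q<\tau<1-q}\ \max\left\{\frac{\alpha}{D(\tau\|1-q)},\ \frac{\beta}{D(\tau\|q)}\right\}.$$
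The first term increases with $\tau$ and the second decreases, so they are equal at the minimizer. The minimizer is at least $1/2$ when $\beta\ge\alpha$, and $W_q$ is strictly increasing in $\beta$.

## III. MAIN RESULTS

We start with a lower bound. It holds for every encoder, however much private randomness it uses.

**Theorem 1.** *Every private-coin code with length $t=o(n/\log n)$ and worst-case error at most $\epsilon$ has energy*
$$w\ge(1-o(1))\,W_q(\theta,1+\theta/2)\log n.$$

Some restriction on $t$ is needed. With $t=\Theta(n\log n)$, each device can have its own slots, and repetition with energy $(1+o(1))W_q(\theta,1)\log n$ handles every set. The next theorem shows that Theorem 1 is tight at low power.

**Theorem 2.** *If $1/n\le\rho=o(1/d)$, there are private-coin codes that satisfy the power constraint, have vanishing worst-case error, use $\frac12\log_2d+O(\log\log n)$ bits, and have length*
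$$t\le(1+o(1))\,W_q(\theta,1+\theta/2)\,\frac{\log n}{\rho}.$$

Hence, for $(\log^3n)/n\le\rho=o(1/d)$ and every fixed $\epsilon\in(0,1)$, the minimum length is
$$t^*=\frac{1+o(1)}{\rho}\ \min_{q<\tau<1-q}\max\left\{\frac{\log d}{D(\tau\|1-q)},\ \frac{\log(n\sqrt d)}{D(\tau\|q)}\right\}.\tag{1}$$

To interpret (1), we record the corresponding value for a random active set. It is the low-power counterpart of the thresholds in [4], [5], and we include it as a benchmark.

**Theorem 3.** *Let $(\log^3n)/n\le\rho=o(1/d)$. If the error is averaged over a uniformly random $d$-set, the minimum length is $(1+o(1))W_q(\theta,1)(\log n)/\rho$. The same holds for worst-case error when the devices and the decoder share randomness.*

Thus (1) is the benchmark with $n$ replaced by $n\sqrt d$. For $q=0.1$ and $\theta=1/2$, the energy rises from about $1.43\log n$ to about $1.64\log n$. The gap persists for weak noise: as $q\to0$, the ratio of the two constants tends to $(1+3\theta/2)/(1+\theta)$.

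Our last result describes what happens with fewer coins. Let $t_b^*$ be the minimum length of a code that uses $b$ bits, satisfies the power constraint and has worst-case error at most $\epsilon$.

**Theorem 4.** *Let $0\le q<1/2$ and $1/n\le\rho\le1$, and let $b=b(n)\ge0$ be any integer. Put*
$$F=\min\Big\{n,\ \Big(d+\frac1\rho\Big)\Big(1+\frac d{4^b}\Big)\Big\}.$$
*Then $t_b^*=\Omega(F/\log^2n)$ and $t_b^*=O(F\log^6n)$. Moreover, any such code of length $t\le n/\log^2n$ has energy $w=\Omega\big(d/(4^b\log n)\big)$.*

For $\rho=1$ and $\theta<1/2$, Theorem 4 interpolates between the $d^2$ scaling of disjunct codes and the linear scaling of probabilistic group testing. Up to logarithmic factors, each private bit divides the length by four until $b$ reaches $\frac12\log_2d$. The energy bound also shows that the number of bits in Theorem 2 is optimal up to an additive $O(\log\log n)$ in the range of (1).

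## IV. DECODING

Split the $t=wm$ slots into $w$ blocks of size $m\ge1/\rho$. Give each device $L$ codewords, each formed by choosing one uniformly random slot in every block, with all choices independent. The resulting codebook is then fixed and made public. An active device sends one of its $L$ codewords, chosen uniformly.

The decoder has a threshold $\tau$ and a small margin $\kappa$.

1. Form the list $\mathcal L$ of all codewords that have $Y_a=1$ in at least $\tau w$ of their slots.
2. Keep $c\in\mathcal L$ if at least $(\tau-3\kappa)w$ of its slots have $Y_a=1$ and belong to no other member of $\mathcal L$. Output the devices whose codewords are kept.

Given the codebook, this takes $O(t+nLw)$ operations.

The second stage is what allows $L\approx\sqrt d$. About $L$ chosen devices can cover one codeword of an inactive device, so the first stage can be misled whenever $L\ll d$. However, any active set can do this to only about $d/L$ codewords. The second stage discards them, because the transmitted codewords already explain their ones. The remaining danger is that an active device happens to send a codeword under attack, which has probability about $d/L^2$.

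## V. CONCLUSION

At low power and constant noise, we found the exact first-order cost of serving arbitrary active sets with private coins. We also found the tradeoff between length and private randomness, up to logarithmic factors. We have not determined the leading constant of the length for $q=0$ or for $\rho=\Theta(1/d)$. Explicit codebooks that attain (1), and decoders that attain it in time sublinear in $n$, also remain open.

## APPENDIX A
## THE PROOF OF THEOREM 1

Suppose that $w\le(1-\xi)W_q(\theta,1+\theta/2)\log n$ along a subsequence, for a fixed $\xi\in(0,1)$. Then $w=O(\log n)$. By Hoeffding's inequality, a sum of at most $w$ independent bounded terms exceeds its mean by a fixed multiple of $\log n$ with probability $n^{-\Omega(1)}$.

Let $p_{ia}=\Pr[a\in C_i]$. For each device $i$, order the slots by nonincreasing $p_{ia}$, breaking ties in a fixed way. Write $A_{\le a}$ for the elements of $A$ up to and including $a$ in this order. For a fixed $\sigma\in(q,1-q)$, define
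$$\Phi_i(A)=\max\Big\{0,\ \max_{a\in A}\big[\log p_{ia}+|A_{\le a}|\,D(\sigma\|q)\big]\Big\}.$$
This function is monotone in $A$ and is at most $|A|D(\sigma\|q)$.

The first lemma shows that $\Phi_i$ bounds the evidence that device $i$ can supply. To benefit from a rarely used slot, the receiver must pay $\log(1/p_{ia})$ for locating it.

Fix $i$ and $U\subseteq[t]$. For $A\subseteq[t]\setminus U$, let $Q_A$ be the product law on $\{0,1\}^t$ with means $1-q$ on $U$, $\sigma$ on $A$, and $q$ elsewhere. Let
$$\Lambda_i(y)=\mathbb E_{C\sim\mu_i}\frac{Q_{C\setminus U}(y)}{Q_\emptyset(y)}.$$

**Lemma 1.** *For fixed $\eta>0$, uniformly over $i$, $U$ and $A\subseteq[t]\setminus U$ with $|A|\le w$,*
$$Q_A\big[\log\Lambda_i>\Phi_i(A)+\eta\log n\big]=o(1).$$

*Proof.* Put $\lambda(1)=\sigma/q$, $\lambda(0)=(1-\sigma)/(1-q)$ and $\lambda_H=\prod_{a\in H}\lambda(Y_a)$. Then $\Lambda_i=\mathbb E_C\lambda_{C\setminus U}$. Split this expectation as
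$$\Lambda_i=Z_0+\sum_{a\in A}Z_a.$$
Here $Z_0$ collects the $C$ that are disjoint from $A$, and $Z_a$ collects those for which $a$ is the last element of $C\cap A$.

Under $Q_A$, we have $\mathbb E\lambda(Y_a)=1$ for $a\notin U\cup A$, and $\mathbb E[1/\lambda(Y_a)]=1$ for $a\in A$. Thus $\mathbb EZ_0\le1$. If $C$ contributes to $Z_a$, then
$$\frac{\lambda_{C\setminus U}}{\lambda_{A_{\le a}}}=\frac{\lambda_{C\setminus(U\cup A)}}{\lambda_{A_{\le a}\setminus C}},$$
which is a product of independent factors of mean one. Every such $C$ contains $a$, so $\mathbb E[Z_a/\lambda_{A_{\le a}}]\le p_{ia}$.

By Markov's inequality, with probability at least $1-(w+1)n^{-\eta/3}$,
$$\Lambda_i\le n^{\eta/3}\Big(1+\sum_{a\in A}p_{ia}\lambda_{A_{\le a}}\Big).$$
By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every $a\in A$ satisfies
$$\log\lambda_{A_{\le a}}\le|A_{\le a}|D(\sigma\|q)+\tfrac\eta3\log n.$$
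On these events, $\Lambda_i\le(w+1)n^{2\eta/3}e^{\Phi_i(A)}$. ∎

We next turn this into a condition for exact recovery. Let $V$ and $J$ be disjoint sets of devices, and let $1\le k\le|V|/2$ with $|J|+k=d$. Draw a uniform $k$-subset $T$ of $V$, and activate $S=J\cup T$. For $i\in T$, let $A_i$ be the set of slots of $C_i$ that no other active device uses. For fixed $\sigma$ and $\eta>0$, call $i$ *weak* if
$$|A_i|\,D(\sigma\|1-q)\le\log k-\eta\log n\quad\text{and}\quad\Phi_i(A_i)\le\log|V|-\eta\log n.\tag{2}$$
Let $G\subseteq T$ be the set of weak devices.

**Lemma 2.** *If the error probability averaged over $T$ is at most $\epsilon$, then $\Pr[|G|\ge\gamma k]\le\epsilon+o(1)$ for every fixed $\gamma>0$.*

*Proof.* It suffices to prove that $\mathbb E\big[\frac{|G|}k\mathbf 1\{\hat S=S\}\big]\to0$.

We first show that degrading the signal of one weak device is undetectable. Condition on $T$ and the codewords. Let $R_i$ be the likelihood ratio that changes the mean of $Y_a$ from $1-q$ to $\sigma$ for all $a\in A_i$. The sets $A_i$ are disjoint, so the $R_i$ are independent, and each has mean one. Put $\tilde R_i=R_i\mathbf 1\{R_i\le kn^{-\eta/2}\}$.

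Under the changed law, $\log R_i$ has mean $|A_i|D(\sigma\|1-q)$. The first condition in (2) and Hoeffding's inequality therefore give $\mathbb E(R_i-\tilde R_i)=o(1)$, uniformly over weak $i$. Also $\mathbb E\tilde R_i^2\le kn^{-\eta/2}$, so $\frac1k\sum_{i\in G}\tilde R_i$ has variance at most $n^{-\eta/2}$. Hence
$$\mathbb E\Big|\frac1k\sum_{i\in G}(R_i-1)\Big|=o(1).$$
Removing the conditioning, we obtain
$$\mathbb E\Big[\frac{|G|}k\mathbf 1\{\hat S=S\}\Big]\le P^*[\,i\text{ is weak},\ \hat S=S\,]+o(1).\tag{3}$$
Under $P^*$, the device $i$ is uniform in $T$, and the mean of $Y$ on $A_i$ is changed to $\sigma$.

Now condition on $S'=S\setminus\{i\}$ and on the union $U$ of its codewords. Then $i$ is uniform on the $|V|-k+1\ge|V|/2$ devices of $V\setminus S'$. Given $i$ and $C_i$, the output has law $Q_{A_i}$. Given $i$ alone, it has density $\Lambda_i$ with respect to $Q_\emptyset$.

By Lemma 1 and the second condition in (2), the event that $i$ is weak and $\Lambda_i>|V|n^{-\eta/2}$ has probability $o(1)$. On the other hand,
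$$P^*\big[\Lambda_i\le|V|n^{-\eta/2},\ \hat S=S\ \big|\ S',U\big]\le2n^{-\eta/2}\sum_{j\in V\setminus S'}Q_\emptyset\big[\hat S=S'\cup\{j\}\big]\le2n^{-\eta/2}.$$
So the right side of (3) tends to zero. ∎

We now construct bad active sets. For each slot $a$, list the devices by nonincreasing $p_{ia}$. Let $J_a$ be the shortest prefix with $\sum_{i\in J_a}p_{ia}\ge\log n$, or all devices if no such prefix exists. We say that $i$ *owns* $a$ if $i\in J_a$. The next lemma needs no assumption on $w$ or $q$.

**Lemma 3.**

*(a) For a uniformly random device $i$, the probability that $C_i$ contains a slot owned by $i$ is at most $t(1+\log n)/n$.*

*(b) Let $L\ge1$, and let $H_i$ be a set of slots that are not owned by $i$ and have $p_{ia}\ge1/L$. Then $J(i)=\bigcup_{a\in H_i}J_a$ does not contain $i$ and has size at most $2|H_i|L\log n$. When $J(i)$ is active, it leaves any given slot of $H_i$ uncovered with probability at most $1/n$.*

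*(c) Among any $\nu$ devices with $|J(i)|\le\Delta$, there is a set $V$ of at least $\nu/(2\Delta+1)$ devices that is disjoint from $\bigcup_{i\in V}J(i)$.*

*Proof.* Part (a) follows from $\sum_{i\in J_a}p_{ia}\le1+\log n$.

For (b), take $a\in H_i$. Since $i\notin J_a$, the prefix reaches $\log n$, and all its members have $p_{ja}\ge1/L$. Thus $|J_a|\le\lceil L\log n\rceil$ and $\prod_{j\in J_a}(1-p_{ja})\le1/n$.

For (c), join each $i$ to the members of $J(i)$ among the $\nu$ devices. This graph has average degree at most $2\Delta$, so Turán's theorem gives an independent set of the stated size. ∎

Let $\ell_i(x)$ be the number of slots $a\in C_i$ with $p_{ia}<d^{-x}$, and put $B=D(\frac12\|q)=D(\frac12\|1-q)$. The next lemma says that a typical codeword must contain many rare slots, at every level of rarity up to $d^{-1/2}$.

**Lemma 4.** *Fix $x\in[0,1/2)$ and $\zeta>0$. For a uniformly random device $i$, with probability $1-o(1)$,*
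$$B\,\ell_i(x)>(1-2x-\zeta)\log d.$$

*Proof.* Suppose that the inequality fails with probability at least $4\gamma>0$ along a subsequence. Let $E_i$ be the event that it fails and $C_i$ contains no slot owned by $i$. By Lemma 3(a) and $t=o(n/\log n)$, the average of $\Pr[E_i]$ is eventually at least $3\gamma$. So at least $\gamma n$ devices have $\Pr[E_i]\ge2\gamma$.

Put $L=d^x$. Let $H_i$ consist of all slots not owned by $i$ with $p_{ia}\ge1/L$. Then $|H_i|\le wL$, and Lemma 3(b) gives $|J(i)|\le\Delta:=2wL^2\log n$. Set
$$k=\lfloor d/(3\Delta)\rfloor=d^{1-2x-o(1)}.$$
Since $d=o(n)$, Lemma 3(c) gives a set $V$ of $2k$ of these devices that is disjoint from $\bigcup_{i\in V}J(i)$. This union has size at most $2d/3\le d-k$. Extend it to a set $J$ of size $d-k$ that avoids $V$.

Apply Lemma 2 with $\sigma=1/2$ and $\eta=\theta\zeta/2$. If $E_i$ holds and the devices in $J$ cover $C_i\cap H_i$, then $|A_i|\le\ell_i(x)$. In that case, for large $n$,
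$$\Phi_i(A_i)\le B|A_i|\le(1-2x-\zeta)\log d\le\log k-\eta\log n,$$
so $i$ is weak.

Given $T$, the events $E_i$ are independent, and $k\to\infty$. So at least $3\gamma k/2$ of them hold with probability $1-o(1)$. The expected number of $i\in T$ for which the covering fails is at most $kw/n=o(k)$. Thus $|G|\ge\gamma k$ with probability $1-o(1)$, which contradicts Lemma 2. ∎

We can now finish the proof. Let $\sigma$ be the minimizer in $W_q(\theta,1+\theta/2)$, and write $D=D(\sigma\|q)$. Since $\sigma\ge1/2$, we have $D\ge B$. Our assumption on $w$ gives
$$wD(\sigma\|1-q)\le(1-\xi)\theta\log n,\qquad wD\le(1-\xi)(1+\theta/2)\log n.\tag{4}$$

Choose $\zeta\le\xi/6$ such that $1/(2\zeta)$ is an integer. By Lemma 4, a uniformly random device satisfies, with probability $1-o(1)$,
$$D\,\ell_i(x)\ge(1-2x-\zeta)\log d\qquad\text{for all }x\in\{0,\zeta,2\zeta,\dots,1/2\}.$$
The case $x=1/2$ is trivial. On this event, take $a\in C_i$ and write $p_{ia}=d^{-y}$.

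If $y>1/2$, the term for $a$ in $\Phi_i(C_i)$ is at most $wD-\frac12\log d$. Otherwise, let $x$ be the smallest grid point with $x\ge y$. All slots counted by $\ell_i(x)$ come after $a$, so the term is at most
$$-y\log d+wD-(1-2y-3\zeta)\log d\ \le\ wD-\big(\tfrac12-3\zeta\big)\log d.$$
Together with (4), this gives $\Phi_i(C_i)\le(1-\xi/3)\log n$ for large $n$.

Apply Lemma 2 with $V=[n]$, $J=\emptyset$, $k=d$ and $\eta=\xi\theta/3$. By (4) and the monotonicity of $\Phi_i$, a uniformly random member of $T$ is weak with probability $1-o(1)$. Hence $\Pr[|G|\ge d/2]\to1$, which contradicts Lemma 2. ∎

## APPENDIX B
## THE PROOF OF THEOREM 2

We use the following Chernoff bound. If $X$ is a sum of independent $[0,1]$-valued variables with mean at most $M$, then
$$\Pr[X\ge u]\le(eM/u)^u\qquad(u>0).\tag{5}$$
The next lemma is stated generally enough to serve for Theorem 4 as well.

**Lemma 5.** *Fix $\tau\in(q,1-q)$ and $\xi,c_0>0$. Suppose that the integers $w,m,L,r$ satisfy:*

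1. *$d/m\to0$, $\ w\le m\le n$, $\ \log n\le L\le d$, and $wL^2/(d\log n)\to\infty$;*
2. *$n^4(ew/(mr))^r\to0$ and $w\ge c_0r\log n$;*
3. *$wD(\tau\|1-q)\ge(1+\xi)\log d$ and $wD(\tau\|q)\ge(1+\xi)\log(nL)$.*

*Then, for a small enough constant $\kappa$, some codebook from Section IV has error $o(1)$ uniformly over all $S$ with $|S|\le d$.*

*Proof.* Put $N=nL$, and note that $N,t\le n^2$. Choose $\kappa>0$ such that $\tau-3\kappa>q$ and $D(\tau-3\kappa\|q)\ge D(\tau\|q)/(1+\xi/2)$. Then choose $\delta\in(0,\kappa)$ such that $c_0\kappa\log(\kappa/(e\delta))\ge3$. Set
$$h=\lceil(d\log n)/L\rceil,\qquad h'=\lceil3h/\delta\rceil.$$
A slot is *hot* for $S$ if it lies in at least $\delta L$ of the codewords belonging to devices in $S$. We claim that the random codebook has the following properties with probability $1-o(1)$.

- **(P1)** Any two codewords share fewer than $r$ slots.
- **(P2)** Every $S$ with $|S|\le d$ has fewer than $h$ hot slots.
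- **(P3)** For $s\in\{h,h'\}$ and every set $H$ of at most $s$ slots, at most $3s/(\delta w)$ codewords have $\delta w$ or more slots in $H$.

By (5), (P1) fails with probability at most $N^2(ew/(mr))^r\to0$.

For (P2), fix $d$ devices and $h$ slots. The number of incidences between their $dL$ codewords and these slots is a sum of independent indicators, one for each codeword and block, with mean $dLh/m$. Since $n^dt^h\le e^{3Lh}$, the failure probability is at most
$$n^dt^h\Big(\frac{ed}{\delta m}\Big)^{\delta Lh}\le\Big[e^3\Big(\frac{ed}{\delta m}\Big)^{\delta}\Big]^{Lh}\to0.$$

For (P3), put $u=\lceil3s/(\delta w)\rceil$ and $z=t/s$. Since $s=O(d)$, we have $z\to\infty$. The incidences between $u$ fixed codewords and $s$ fixed slots have mean $uw/z$. Using $\binom ts\le(ez)^s$ and $s\le u\delta w/3$, the failure probability is at most
$$N^u(ez)^s\Big(\frac e{\delta z}\Big)^{u\delta w}\le\Big[N\big(e^{4/3}\delta^{-1}z^{-2/3}\big)^{\delta w}\Big]^u\to0,$$
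because $w\ge c_0\log n$.

Fix a codebook with these properties, and fix any $S$ with $|S|\le d$. Call a codeword *crowded* if it has at least $\delta w$ hot slots. By (P2) and (P3), there are at most $3h/(\delta w)$ crowded codewords, so their union has at most $h'$ slots. Call a codeword *exposed* if it has at least $\delta w$ slots in this union. Crowded codewords are exposed. By (P3), there are at most $3h'/(\delta w)$ exposed codewords.

The following four events hold with probability $1-o(1)$, uniformly in $S$.

**(E1)** *No transmitted codeword is exposed.* Each codeword is sent with probability at most $1/L$. So the failure probability is $O(h/(wL))=O(d\log n/(wL^2))$.

**(E2)** *Every codeword $c$ that is not crowded has fewer than $2\kappa w$ slots covered by transmitted codewords other than $c$.* For $i\in S$, let $X_i$ count the non-hot slots of $c$ that lie in $C_i$, and set $X_i=0$ if $C_i$ is $c$ itself. These variables are independent, lie in $[0,r]$ by (P1), and have total mean at most $\delta w$. Applying (5) to $\sum_iX_i/r$ gives
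$$\Pr\Big[\sum_iX_i\ge\kappa w\Big]\le(e\delta/\kappa)^{\kappa w/r}\le n^{-3}.$$
Add the fewer than $\delta w$ hot slots of $c$, and take a union bound over $c$.

**(E3)** *Every codeword has fewer than $(\tau-3\kappa)w$ flipped slots.* The failure probability is at most $Ne^{-wD(\tau-3\kappa\|q)}\to0$.

**(E4)** *Every transmitted codeword has at least $\tau w$ unflipped slots.* The failure probability is at most $de^{-wD(\tau\|1-q)}\to0$.

Assume that all four events hold. By (E4), $\mathcal L$ contains all transmitted codewords. By (E2) and (E3), every other member of $\mathcal L$ is crowded.

Consider an untransmitted member of $\mathcal L$. Its slots that belong to no other member are not covered by any transmission. They can equal one only through a flip, so (E3) shows that the second stage discards this codeword.

A transmitted codeword shares fewer than $2\kappa w$ slots with the other transmitted ones, by (E1) and (E2). It shares fewer than $\kappa w$ slots with crowded ones, by (E1). By (E4), the second stage keeps it. Hence $\hat S=S$. ∎

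For Theorem 2, let $\tau$ be the minimizer in $W_q(\theta,1+\theta/2)$. Take
$$w=\lceil(1+2\xi)W_q(\theta,1+\theta/2)\log n\rceil,\qquad m=\lceil1/\rho\rceil,\qquad r=\lceil5/\theta\rceil,$$
and let $L$ be the smallest power of two that is at least $\sqrt d\log n$. Then $\log(nL)=(1+\theta/2+o(1))\log n$, and $(ew/(mr))^r\le n^{-5+o(1)}$. So Lemma 5 applies. The code satisfies $w\le\rho t$ and $t=(1+o(1))w/\rho$. Letting $\xi\to0$ slowly completes the proof. ∎

## APPENDIX C
## THE PROOF OF THEOREM 3

Let $\tau$ be the minimizer in $W_q(\theta,1)$.

For the lower bound, suppose that $w\le(1-\xi)W_q(\theta,1)\log n$. If there is shared randomness, fix a value of it for which the average error is at most $\epsilon$. Apply Lemma 2 with $V=[n]$, $J=\emptyset$, $k=d$, $\sigma=\tau$ and $\eta=\xi\theta/2$. Since $\Phi_i(A_i)\le wD(\tau\|q)$, every active device is weak, which is a contradiction.

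For the upper bound, take $L=1$, $m=\lceil1/\rho\rceil$ and $w=\lceil(1+2\xi)W_q(\theta,1)\log n\rceil$. Draw the codebook from the shared randomness, and choose $\kappa$ as in Lemma 5.

Fix $S$. The slots of an inactive device are covered independently, each with probability at most $d/m$. By (5), at least $\kappa w$ of them are covered with probability at most $(ed/(\kappa m))^{\kappa w}=o(1/n)$. Together with (E3) and (E4), this shows that the first decoding stage returns $S$ with probability $1-o(1)$. Averaging over $S$ then gives a fixed codebook with vanishing average error. ∎

## APPENDIX D
## THE PROOF OF THEOREM 4

We begin with the lower bound. Put $L=2^b$, so that every nonzero $p_{ia}$ is at least $1/L$. We may assume $t\le n/\log^2n$.

The success probabilities of all $d$-sets sum to at most $2^t$. Hence $2^t\ge(1-\epsilon)\binom nd$, and $t\ge d$ for large $n$. Also $t\ge1/\rho$, since otherwise all codewords are empty.

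Call a slot *popular* if $\sum_ip_{ia}\ge64(n/d)\log n$. Form a set $J_0$ by including each device independently with probability $d/(4n)$. For a popular slot, $\sum_{i\in J_0}p_{ia}$ has mean at least $16\log n$. By the Chernoff bound, it falls below $8\log n$ with probability at most $n^{-2}$. So we can fix a set $J_0$ with $|J_0|\le d/2$ that, when active, leaves each popular slot uncovered with probability at most $1/n$.

Let $g_i$ be the sum of $p_{ia}$ over the slots that are not popular. Then $g_i\le w$, and the average of $g_i$ is at most $64(t/d)\log n$. Thus at least half of the devices satisfy
$$g_i\le g:=\min\{w,\ 128(t/d)\log n\}.$$
By Lemma 3(a), all but $o(n)$ devices use a slot that they own with probability at most $(\log n)^{-1/2}$. So at least $n/3$ devices outside $J_0$ have both properties.

For each of these devices, let $H_i$ be the set of slots that have $p_{ia}>0$ and are neither popular nor owned by $i$. Then $|H_i|\le gL$, and Lemma 3(b) gives $|J(i)|\le\Delta:=2gL^2\log n$.

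Let $K=\lceil2/(1-\epsilon)\rceil$, and suppose that $K\Delta\le d/3$. By Lemma 3(c), there is a set $V$ of $K$ of these devices that is disjoint from $\bigcup_{i\in V}J(i)$. Extend the union of this set and $J_0$ to a set $J$ of size $d-1$ that avoids $V$.

For each $i\in V$, the devices in $J$ cover $C_i$ except with probability at most $(\log n)^{-1/2}+t/n=o(1)$. So the output laws for $J\cup\{i\}$ and for $J$ are at total variation distance $o(1)$. The success probabilities of the $K$ sets $J\cup\{i\}$ therefore sum to at most $1+o(1)$. This contradicts $K(1-\epsilon)\ge2$.

It follows that $g>d/(6KL^2\log n)$, and hence
$$\rho t\ge w=\Omega\Big(\frac d{L^2\log n}\Big),\qquad t=\Omega\Big(\frac{d^2}{L^2\log^2n}\Big).$$
Together with $t\ge\max\{d,1/\rho\}$, these give both lower bounds in the theorem.

We turn to the upper bound. We may assume $q>0$, since the decoder can add noise itself. Giving each device $\lceil\log^2n\rceil$ slots of its own, with majority decoding, achieves length $O(n\log^2n)$. It remains to attain the other term in $F$.

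Let $L$ be the largest power of two that is at most $\min\{2^b,d\}$. Then $1+d/L^2=O(1+d/4^b)$.

If $L\ge\log n$, apply Lemma 5 with $\tau=1/2$ and
$$w=\lceil(1+d/L^2)\log^3n\rceil,\qquad m=\lceil\max\{1/\rho,\ 2d\log n\}\rceil,\qquad r=\lceil\log n\rceil.$$
This gives length $O\big((d+1/\rho)(1+d/4^b)\log^4n\big)$.

If $L<\log n$, use one codeword per device, with $w=\lceil d\log^2n\rceil$ and $m=\max\{w,\lceil1/\rho\rceil\}$. By (5), some such codebook satisfies (P1) with $r=\lceil\log n\rceil$. Any $d$ codewords then cover at most $dr=o(w)$ slots of another, so the first decoding stage with $\tau=1/2$ has vanishing worst-case error. The length is $O\big(d(d+1/\rho)\log^4n\big)$. Since $d\le(d/4^b)\log^2n$ in this case, the claimed bound follows. ∎
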